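# A cryptographic barrier to learning reward functions from regret preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the regret preference model, a person compares two segments of behavior by how far each falls short of optimal decision-making. Such preferences identify the optimal policies. The apparent price is that the learner must repeatedly solve a Markov decision process (MDP). We show that there is a second obstacle, which no planning method removes.

Assume that weak pseudorandom functions exist in NC¹. For every $\varepsilon>0$ we construct fully known, tabular MDPs with linear rewards and a sampling distribution that covers every policy. Exhaustive maximum likelihood learns a near-optimal policy from $|S|^{O(\varepsilon)}$ labeled pairs, where $|S|$ is the number of states. Yet from $|S|^{1/2-\varepsilon}$ pairs, no polynomial-time learner does appreciably better than quitting. This holds for noiseless preferences with one label per pair, whether or not the two segments share a start state. For Boltzmann preferences between segments that share a start state, it holds even with polynomially many labels per pair.

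We also give a way around the barrier. Suppose that preferences are Boltzmann, regrets are bounded by a constant, start states are drawn independently, and the sampling distribution is known and covers every policy. Then logarithmically many labels per pair allow polynomial-time learning from a number of pairs that does not depend on $|S|$.

## 1 Introduction

Knox et al. (2022) proposed that human preferences between trajectory segments follow *regret* rather than partial return. They proved that infinitely many regret preferences determine the optimal policies, even without noise. They left open whether this information can be extracted efficiently. The regret likelihood contains the optimal value function of the candidate reward, so evaluating it requires planning. They viewed this inner loop as the main challenge and, by analogy with inverse reinforcement learning (IRL), were optimistic that it could be overcome.

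Later work has largely bypassed the question. One approach learns the optimal advantage function or the policy directly (Knox et al., 2023; Hejna et al., 2024). Statistical analyses of comparisons between actions assume a function class that contains the optimal action values or advantages (Zhu et al., 2023; Zhan et al., 2023). Neither approach says whether a simple *reward* function can be exploited in polynomial time. In the original setting, the MDP is known, the reward is linear in $d$ features, and the dataset is fixed. Is there an efficient learner whose need for labels grows with $d$ instead of with the number of states?

We show that in general there is not, under a standard cryptographic assumption. The learner may take time polynomial in the number of states, so it can plan exactly as often as it likes. The data cover every policy, and the preference model is exactly correct. The learner may output any policy, so the result also applies to methods that never represent a reward.

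Cryptographic hardness of learning has a long history (Kearns & Valiant, 1994). Computational barriers in reinforcement learning are known when the agent must explore (Kane et al., 2022; Golowich et al., 2024). The difficulty here is different. It is easy to make a value function evaluate a cryptographic formula, but coverage then supplies labels at the formula's internal gates. We must make each of those labels uninformative. This goal comes from private circuits (Ishai et al., 2003), and Joshi et al. (2026) pursue a related one for chains of thought. An MDP adds a constraint: the masks that protect its gates must themselves be computed by states that can be labeled.

We make three contributions.

1. We prove a gap between statistical and polynomial-time learning from regret preferences under full coverage (Theorems 3.1 and 3.2).
2. We obtain the same barrier for IRL from independently sampled states labeled with optimal actions (Corollary 4.5).
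3. We give an efficient learner that uses repeated Boltzmann labels and has no inner loop (Theorem 5.1). With independent start states, it need not know whether annotators use regret or partial return.

| Preferences | Same start state | Independent start states |
|---|---|---|
| Noiseless, one label per pair | hard | hard |
| Boltzmann, one label per pair, polynomially large inverse temperature | hard | hard |
| Boltzmann, unit temperature, bounded regret | hard with a small polynomial number of labels per pair; efficient with a larger polynomial number (two actions) | efficient with logarithmically many labels per pair; open for one label |

*Table 1: Learning under coverage with a number of pairs independent of $|S|$. The hardness entries assume weak pseudorandom functions in NC¹.*

## 2 Learning from a fixed dataset of regret preferences

### 2.1 Tasks and coverage

**Tasks.** A task is a finite, undiscounted MDP with at most $|A|$ actions per state. It has a terminal state $\bot$ with a single action of reward 0. From every state and under every policy, the expected time to reach $\bot$ is at most $H$. The reward is $r(s,a)=\langle w,\phi(s,a)\rangle$, where the features $\phi(s,a)\in[-1,1]^d$ are known and $w$ is hidden.

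Let $J(\pi)$ be the expected return from the start distribution, and let $J^*$ be its maximum. Let $n_\pi(s)$ and $n_\pi(s,a)$ be expected visit counts, with $\bot$ counted once. The regret of an action is $\rho(s,a)=V^*(s)-Q^*(s,a)$. Telescoping gives

$$J^*-J(\pi)=\sum_{s,a}n_\pi(s,a)\,\rho(s,a). \tag{1}$$

**Coverage.** A distribution $\mu$ over states has coverage coefficient $C$ if $n_\pi(s)\le C\mu(s)$ for every policy $\pi$ and every state $s$, including $\bot$. This is all-policy concentrability.

### 2.2 Preference datasets

**Preference model.** A segment $\sigma$ is one transition, and $\rho(\sigma)$ is the regret of its action. Section 4.5 treats longer segments. At inverse temperature $\beta$,

$$P(\sigma_1\succ\sigma_2)=\operatorname{logistic}\big(\beta[\rho(\sigma_2)-\rho(\sigma_1)]\big).$$

The noiseless model is $\beta=\infty$. It prefers the segment of lower regret and breaks ties with a fair coin.

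**Selecting pairs.** In a *same-start* pair, both segments begin at one state drawn from $\mu$. In an *independent-start* pair, they begin at two independent draws from $\mu$. Actions are chosen independently and uniformly. A dataset has $N$ independent pairs, each with $K$ independent labels.

**Learners.** A learner receives the transition table, the features, $\mu$, $\beta$ and the dataset. It returns a stationary policy. It is *efficient* if it runs in time polynomial in the size of this input.

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

## 3 Statistical and computational comparison

### 3.1 Regret preferences are sample efficient.

We first record a finite-sample form of identifiability. The argument is the usual one for maximum likelihood (compare Zhan et al., 2023).

**Theorem 3.1 (Few labels suffice).** *Let $w$ belong to a known finite set $\mathcal W$. Let $\beta\in[1,\infty]$ and $K=1$, and let all regrets be at most $B$, where $B\ge2$. Let $\hat w$ maximize the likelihood over $\mathcal W$, and let $\hat\pi$ be optimal for $\hat w$. For either way of selecting pairs, with probability at least $1-\delta$,*

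$$J^*-J(\hat\pi)\le 3BC^2|A|^2\sqrt{2\log(|\mathcal W|/\delta)/N}.$$

**Proof.** Let $h^2(w')$ be the squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between the label distributions under $w$ and $w'$, averaged over pairs. The square root of the likelihood ratio of $w'$ to $w$ has expectation at most $e^{-Nh^2(w')/2}$. By Markov's inequality and a union bound, $h^2(\hat w)\le2\log(|\mathcal W|/\delta)/N$ with probability at least $1-\delta$. The average total variation distance between the label distributions is at most $h(\hat w)$.

Take any $(s,a)$ that $\hat\pi$ uses. Pair it with a truly optimal action at $s$ in the same-start case, and with the segment at $\bot$ in the independent-start case. This pair has probability at least $n_{\hat\pi}(s,a)/(C^2|A|^2)$. Under $\hat w$, the segment $(s,a)$ wins with probability at least $1/2$. Under $w$, it wins with probability at most
$$\tfrac12-\tfrac12\tanh(\rho(s,a)/2)\le\tfrac12-\rho(s,a)/(3B).$$
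Sum over $(s,a)$ and apply (1). ∎

### 3.2 Regret preferences are not efficiently learnable in general.

**Assumption (Weak pseudorandom functions in NC¹).** There is a family $f_\kappa(x)\in\{\pm1\}$ with security parameter $\lambda$, efficiently sampled keys $\kappa$, and efficiently constructed formulas of depth $O(\log\lambda)$ in $(\kappa,x)$. No polynomial-size circuit has non-negligible advantage in distinguishing polynomially many samples $(x,f_\kappa(x))$, with $x$ uniform, from samples with independent uniform signs.

This follows from the decisional Diffie–Hellman assumption or the hardness of factoring (Naor & Reingold, 2004). It also follows from learning with errors with a superpolynomial modulus (Banerjee et al., 2012).

**Theorem 3.2 (Efficient learners need many labels).** *Make the assumption above and fix $\varepsilon\in(0,1/2)$. Consider either of these settings:*

- ***(a)** $\beta=1$, same-start pairs, and $K=\lambda$ labels per pair;*
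- ***(b)** $\beta=\infty$ or $\beta\ge|S|^\varepsilon$, either way of selecting pairs, and $K=1$.*

*There is a sequence of random tasks and distributions $\mu$, sampled in time polynomial in $\lambda$, with $|S|=\lambda^{\Theta(1)}$ and the following properties for large $\lambda$.*

1. *There are at most two actions per state, $w\in\{\pm1\}^d$, $|r|\le1$, and all regrets are at most 2.*
2. *$d,H,C\le|S|^{\varepsilon}$.*
3. *$J^*=1$, and an action that quits immediately has return 0.*
4. *For every efficient learner given $N\le|S|^{1/2-\varepsilon}$ pairs, $\Pr[J(\hat\pi)\ge\varepsilon]\to0$ as $\lambda\to\infty$.*

On these tasks, Theorem 3.1 achieves any constant accuracy from $O(dC^4)=O(|S|^{5\varepsilon})$ pairs. Since $\varepsilon$ is arbitrary, no efficient learner in these settings has label complexity polynomial in $d$, $H$, $C$ and $\log|S|$.

## 4 Creating a task that hides its reward function

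The weights $w$ will be cryptographic keys, and the optimal value function will evaluate formulas in them. The only nonlinear operation needed is $z\mapsto|z|$ on $\{-1,0,1\}$.

We build a gadget that computes a *large* multiple of $|z|$ while a *bounded* pseudorandom bonus hides $z$ from its labels. Because the bonus is small in comparison, the states that compute it need to be entered only rarely. Those states are protected in the same way with new keys. After a constant number of levels, the remaining states are so rare that a covering dataset never contains them.

### 4.1 A switching gadget computes an absolute value.

The agent holds a side $e\in\{\pm1\}$ and a ticket $j$. At each step it may pay a toll to change sides and take a newly offered ticket $i$. At a random deadline it receives a large payment proportional to $ez$, plus a bonus that depends on its ticket. An optimal agent on the wrong side waits for one lucky ticket before it switches.

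**Tables.** A *table* consists of an integer $M$, numbers $t\in(0,1/2]$ and $c\in(0,1/4]$, a finite probability space $\Omega$, and functions $Y_0,\dots,Y_M$ on $\Omega$. For every *symbol* $\xi\in\Omega$, exactly one of $Y_1,\dots,Y_M$ equals $-c$. All the other values, including $Y_0$, lie in $[0,t]$.

Given $\xi$ and $z$, define the bonus $F(e,j)$ for $j\in[M]$ as follows.

- If $z=\pm1$, let $F(-z,j)=0$ and $F(z,j)=t/2-Y_j$.
- If $z=0$, let $F(-1,j)=0$ and $F(1,j)=t/2-Y_0$.

Then $|F|\le1/2$. Define the *gap* $\Delta(e,j,i)=t/2+F(e,j)-F(-e,i)$. Explicitly,

$$\Delta(e,j,i)=\begin{cases}Y_i& ez=-1,\\ t-Y_j& ez=1,\\ Y_0& z=0,\ e=-1,\\ t-Y_0& z=0,\ e=1.\end{cases} \tag{2}$$

Only the first case can be negative, and it is negative for exactly one $i$. Hence, for every $\xi$,

$$\frac1M\sum_{i=1}^M\Delta(e,j,i)_-=\frac c{2M}\,(|z|-ez). \tag{3}$$

**The gadget.** Fix an amplitude $m\ge1$ and put $q=c/(c+8mM)$. Choose any *adjusted gap* $\Delta'(e,j,i)$, a function of $\xi$ and $z$, with $|\Delta'-\Delta|\le q$. The states are the triples $(e,j,i)$, and there are two actions.

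- *Stay* has reward 0. It sets $(e',j')=(e,j)$ and $E=\Delta_--\Delta'_-$.
- *Switch* has reward $-t/2$. It sets $(e',j')=(-e,i)$ and $E=\Delta_+-\Delta'_+$.

With probability $1-q$, the next state is $(e',j',i')$ with $i'$ uniform. With probability $q$, the gadget *settles*: the agent leaves for good, moving to a random state whose expected optimal value is

$$4m\,e'z+F(e',j')+E/q. \tag{4}$$

Section 4.3 implements (4) with transition probabilities that do not depend on $\xi$ or $z$.

**Lemma 4.1.** *The optimal value of $(e,j,i)$ is $4m|z|+F(e,j)+\Delta(e,j,i)_-$. Staying has regret $\Delta'_-$ and switching has regret $\Delta'_+$.*

**Proof.** Call the claimed value $V$. By (3) and (4), the expected value following an action is

$$q\big[4me'z+F(e',j')\big]+E+(1-q)\Big[4m|z|+F(e',j')+\frac c{2M}(|z|-e'z)\Big].$$

Since $(1-q)c/(2M)=4mq$, this equals $4m|z|+F(e',j')+E$. Staying is therefore worth $V-\Delta'_-$. Switching is worth

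$$4m|z|+F(e,j)-\Delta+\Delta_+-\Delta'_+=V-\Delta'_+.$$

The larger of the two is $V$. So $V$ solves the Bellman optimality equation, whose solution is unique because every policy settles. ∎

### 4.2 The gadget's labels do not reveal its input.

**Boltzmann labels.** When $\beta=1$, staying is preferred to switching with probability $\operatorname{logistic}(\Delta')$. The distribution of $K$ labels depends only on the first $K$ moments of this probability. We take $\Delta'=\Delta$ and match those moments, a familiar device in lower bounds for nonsmooth functionals (e.g., Cai & Low, 2011).

**Lemma 4.2.** *For every $K$ there is a table with $M$, $|\Omega|$ and $1/c$ bounded by a polynomial in $K$, such that $\mathbb E_\xi[\operatorname{logistic}(\Delta(e,j,i))^k]$ does not depend on $z$ for any $k\le K$.*

**Proof.** Put $n=2K$ and $\eta=1/(4n^3)$. Let $u_l=1+\eta l^2$ and $y_l=\log u_l$ for $0\le l\le n$. Set $t=y_n$ and $c=-\log(1-\eta)$.

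Let $\mathcal G$ be the span of the functions $\operatorname{logistic}(y)^k$ and $\operatorname{logistic}(t-y)^k$ for $0\le k\le K$. With $u=e^y$, each $g\in\mathcal G$ is a polynomial in $u$ of degree at most $n$, divided by $W(u)=(1+u)^K(u_n+u)^K$. Lagrange interpolation gives

$$g(-c)=\sum_{l=0}^na_l\,g(y_l),\qquad a_l=\frac{W(u_l)}{W(1-\eta)}\prod_{k\ne l}\frac{-1-k^2}{l^2-k^2}.$$

We claim that $|a_l|\le8$. The ratio of values of $W$ is at most $(1+2\eta n^2)^n<2$. Also,
$$\prod_{k=1}^n(1+k^2)\le (n!)^2\,\frac{\sinh\pi}{\pi}<4(n!)^2.$$
For $l=0$, the denominator of the product has absolute value $(n!)^2$. For $l\ge1$, it has absolute value $(n-l)!(n+l)!/2\ge(n!)^2/2$, and the numerator omits a factor of at least 2. In both cases the product is at most 4 in absolute value, which proves the claim. Taking $g=1$ shows that $\sum_la_l=1$.

Let $\nu$ be uniform on the list of $2(n+1)$ points $y_l$ and $t-y_l$. Put $M=16(n+1)$. Then

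$$\nu'=\frac{\nu-M^{-1}\sum_la_l\delta_{y_l}}{1-1/M}$$

is a probability distribution on $[0,t]$. Let $\xi=(i^*,Y',Y_0)$ have independent coordinates, with $i^*$ uniform on $[M]$, $Y'\sim\nu'$ and $Y_0\sim\nu$. For $i\in[M]$, set $Y_i=-c$ if $i=i^*$ and $Y_i=Y'$ otherwise.

Now $\mathbb E g(Y_i)=\int g\,d\nu$ for all $g\in\mathcal G$ and $0\le i\le M$. Both $\mathcal G$ and $\nu$ are invariant under $y\mapsto t-y$. Thus all four cases of (2) have the same moments. ∎

We use $K=\lambda$. We round the entries and probabilities of this table to multiples of $2^{-\lambda}$, keeping it a table. Lemma 4.1 remains exact. The distribution of the $K$ labels changes by $O((K+|\Omega|)2^{-\lambda})$ in total variation.

**Noiseless labels.** Comparisons across states reveal the order of regrets, so we need a different table. Each gadget will belong to a *level* $\ell\in[L]$.

Take $M=4$, $t=1/2$, $c=1/4$, and let $\Omega=\mathbb Z_4$ be uniform. Index the lists $y=(-c,0,t,t)$ and $y^0=(0,0,t,t)$ by $\mathbb Z_4$. Let $Y_i(\xi)=y(\xi+i)$ for $i\in[4]$ and $Y_0(\xi)=y^0(\xi)$.

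As $\xi$ varies, each case of (2) takes four values $-x_1,-x_2,t+x_3,t+x_4$. Each of the pairs $(x_1,x_2)$ and $(x_3,x_4)$ can be taken to be $(0,c)$ or $(0,0)$.

Let $\theta$ be the smallest $q$ among the task's gadgets, divided by $4L$. Then $6L\theta\le c$. At level $\ell$, define $\Delta'$ by replacing these pairs with two-sided dice:

$$(0,c)\mapsto\big(\ell\theta,\ c-\ell\theta\big),\qquad (0,0)\mapsto\big((3L-\ell)\theta,\ (3L+\ell)\theta\big).$$

We call them the *outer* and *inner* dice. No value moves by more than $4L\theta\le q$.

The regret of either action is now 0 with probability $1/2$. Otherwise it is a roll of a level-$\ell$ die, plus $t$ if the action is to switch. Only the choice of die depends on $z$.

**Lemma 4.3.** *Compare a segment at a level-$\ell$ gadget state with a second segment. Averaged over symbols, the noiseless label has a distribution that does not depend on the gadget inputs in each of these cases.*

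1. *The second segment starts at the same state.*
2. *Its regret is a fixed number that is 0, 1, 2, or a possible gadget regret at a level below $\ell$.*
3. *It starts in a gadget of level $\ell'\ge\ell$ with an independent symbol.*

**Proof.** In case 1, the sign of $\Delta'$ is a fair coin.

For the other cases, consider the disjoint intervals

$$I_\ell=[\ell\theta,(3L-\ell)\theta],\qquad I'_\ell=[(3L+\ell)\theta,\,c-\ell\theta].$$

Each level-$\ell$ die has one face in each interval. The outer die uses the outer endpoints, and the inner die uses the inner endpoints. The intervals of a later level lie in the interiors of these intervals.

Faces of earlier levels therefore lie outside $I_\ell\cup I_\ell'$. A number outside this union exceeds the same number of faces of either die and ties with none. All faces lie in $(0,c)$ and $c<t$, so case 2 follows.

For case 3, condition on which of the two regrets vanish. These events have probabilities that do not depend on the inputs. If either regret vanishes, or if the actions differ, the choice of dice is irrelevant. Otherwise the label compares two independent rolls, and we show that it is a fair coin.

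For identical dice this holds by symmetry. If $\ell'=\ell$ and the dice differ, both inner faces lie between the outer faces. If $\ell'>\ell$, the second die has one face inside $I_\ell$ and one inside $I_\ell'$. Both of those faces lie between the faces of the outer die, and both faces of the inner die lie between them. Each comparison is won with probability $1/2$. ∎

### 4.3 Gadgets can be assembled into a task with full coverage.

Fix a constant $L\ge2$ and an integer $R\ge2$, to be chosen below. Use the Boltzmann table in setting (a) and the noiseless table in setting (b).

**Contexts and keys.** Draw a public list $X$ of $R^{2L}$ independent uniform inputs to $f$, called *contexts*. Draw a key $\kappa_0$, and $\lambda$ further keys for each level $\ell\in[L]$. The vector $w$ consists of $w_0=1$ and all the key bits, written as signs.

Read the outputs of the level-$\ell$ keys at $x$ as a $\lambda$-bit integer. Compare it with the cumulative probabilities of $\Omega$ to obtain a symbol $\xi_\ell(x)$. Uniform output bits would give exactly the distribution on $\Omega$. Let $\chi_{\ell,\omega}(x)$ be $1$ if $\xi_\ell(x)=\omega$ and $-1$ otherwise.

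For fixed $x$, both $f_{\kappa_0}(x)$ and $\chi_{\ell,\omega}(x)$ have formulas of depth $O(\log\lambda)$ with two-input gates and leaves $\pm w_i$. Their shapes do not depend on $x$. Call these formulas and their subformulas *basic*.

**Levels.** For each context, let $\mathcal F_1$ contain only $f_{\kappa_0}(x)$. For $\ell\le L$, form $\mathcal F_{\ell+1}$ as follows. For each gate of each formula in $\mathcal F_\ell$, with inputs $b_1,b_2$, include

$$b\quad\text{and}\quad\chi_{\ell,\omega}(x)\,b\qquad\text{for all }b\in\{1,b_1,b_2,b_1b_2\},\ \omega\in\Omega.$$

By induction, each member of $\mathcal F_\ell$ is a product of at most $\ell+1$ basic formulas. Indeed, a gate inside a basic formula gives at most three factors, and a gate that multiplies factors gives at most one more factor than before.

We write each product as a balanced tree. All formulas then have depth at most some $D=O(\log\lambda+\log L)$, and $|\mathcal F_\ell|\le\Gamma^{\ell-1}$ for $\Gamma=2^{D+3}|\Omega|$. Formulas in $\mathcal F_\ell$ involve only $\kappa_0$ and the keys of levels below $\ell$.

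**States for formulas.** Put $m_0=16D|\Omega|\Gamma R$. Consider a vertex $v$ at distance $h$ from the root of one of these formulas, and put $m=8^hm_0$. We create two single-action states with optimal values $mv$ and $-mv$. Throughout, unassigned transition probability goes to $\bot$.

*Leaves.* The state pays $\pm w_i$ and repeats with probability $1-1/m$.

*Masks.* Consider a gate at level $\ell\le L$ and a fixed function $G(\xi,b_1,b_2)$ with $|G|\le2$. Multilinear expansion gives

$$G(\xi_\ell(x),b_1,b_2)=\sum_{\omega\in\Omega}\ \sum_{b\in\{1,b_1,b_2,b_1b_2\}}\widehat G(\omega,b)\,\frac{b+\chi_{\ell,\omega}(x)\,b}{2},\qquad|\widehat G|\le2 .$$

For each term, move to the suitably signed root state at level $\ell+1$. The probability of this move is the absolute value of the term's coefficient divided by $m_0$. These moves contribute exactly $G$ to the value. Their total probability is at most $8|\Omega|/m_0\le1/4$. We call them a *mask* for $G$.

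*Gates.* Since $\pm b_1b_2=|b_1\pm b_2|-1$, every Boolean function of two signs can be written as

$$\alpha_0+\alpha_1b_1+\alpha_2b_2+\gamma|z|,\qquad z=(b_1\pm b_2)/2,$$

with $\gamma\ge0$ and $|\alpha_0|+|\alpha_1|+|\alpha_2|+2\gamma\le5$. Apply this to $v$ and to $-v$. The corresponding state has reward 0 and makes the following moves.

- With probability $|\alpha_i|/8$, it moves to the state of value $8m\operatorname{sign}(\alpha_i)b_i$, for $i=0,1,2$. Here $b_0=w_0$ has its own leaf state.
- With probability $\gamma/4$, it enters state $(1,1,1)$ of its own gadget, which has amplitude $m$ and symbol $\xi_\ell(x)$.
- It uses a mask for $-\frac\gamma4\big(F(1,1)+\Delta(1,1,1)_-\big)$.

When the gadget settles, it moves with probability $1/4$ each to the child states of values $8me'b_1$ and $\pm8me'b_2$, with the sign used in $z$. It also uses a mask for $F(e',j')+E/q$. This implements (4). The toll is paid through the feature of $w_0$.

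*The last level.* Level $L+1$ has no masks. Each of its gadgets is replaced by one state with two zero-reward actions $e'=\pm1$. It settles for $4me'z$ with probability $1/(8m)$ and otherwise repeats. Its value is $4m|z|$, and its regrets are at most 1.

Lemma 4.1 and induction now show that every state has its intended value. The induction runs from level $L+1$ to level 1, and from leaves to roots within a level.

**The start of an episode.** At the start state, the agent either quits or moves to the *guess state* of a uniformly random context $x$. There it chooses $g\in\{\pm1\}$. With probability $1/m_0$, it then enters the root state of value $g\,m_0f_{\kappa_0}(x)$. These steps have reward 0.

The optimal value of guessing $g$ is $g f_{\kappa_0}(x)$. So $J^*=1$, and regrets at the start and guess states lie in $\{0,1,2\}$. The transitions and features do not depend on the keys. Properties 1 and 3 of Theorem 3.2 hold.

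**Lemma 4.4.** *Let $\tau=(D+1)(2+8^Dm_0M/c)$ and $Z=2^{D+3}(M^2+1)$. Then $H\le2+(L+1)\tau$. There is a distribution $\mu$, independent of the keys, with $C\le3+2\tau Z$. It gives mass at most $ZR^{-L}$ to level $L+1$ and at most $1/|X|$ to each context.*

**Proof.** Within a level, a trajectory descends through one formula. It visits at most $D$ gates and one leaf, so it spends expected time at most $\tau$ there. This bounds $H$.

The trajectory meets at most $2D$ masks in a level. Under any policy, it therefore enters the next level with probability at most $16D|\Omega|/m_0=1/(\Gamma R)$. Every level-$\ell$ state satisfies

$$n_\pi(s)\le u(s):=\frac{\tau}{|X|\,(\Gamma R)^{\ell-1}}.$$

Set $u=1/|X|$ at guess states, and $u=1$ at the start and at $\bot$. Let $C=\sum_su(s)$ and $\mu=u/C$.

Each formula contributes at most $Z$ states, so level $\ell$ contributes at most $\tau ZR^{-(\ell-1)}$ to $C$. Also $C\ge\tau$. The bounds on $C$ and on the last level follow. All contexts have equal mass. ∎

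### 4.4 Proof of Theorem 3.2

**Parameters.** Let $L=\lceil2/\varepsilon\rceil$. There is an absolute constant $a$ such that, for large $\lambda$, the number $P=\lambda^a$ exceeds

$$d,\quad \Gamma,\quad (L+1)Z+3,\quad H/R,\quad C/R,$$

and, in setting (b), $\lambda/(\theta R)$. Take $R=P^L$. Then

$$R^{2L}\le|S|\le R^{2L}P^{L+1}\le R^{2L+2}.$$

Hence $d$, $H$, $C$ and $\lambda/\theta$ are at most $R^2\le|S|^\varepsilon$, which gives property 2. Also $N\le R^{L-1}$.

**Good datasets.** Call a dataset *good* if no segment starts at level $L+1$ and no two independently drawn start states share a context. This event does not depend on the keys. By Lemma 4.4, it fails with probability at most

$$2NZR^{-L}+2N^2R^{-2L}=o(1).$$

In a good dataset in setting (b), distinct regrets differ by at least $\theta$. If $\beta\ge|S|^\varepsilon$, each label is therefore within $e^{-\lambda}$ of noiseless in total variation. We may use noiseless labels throughout that setting.

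**Experiments.** For a policy $\pi$, define

$$\operatorname{corr}(\pi)=\frac1{|X|}\sum_{x\in X}f_{\kappa_0}(x)\,\big[\pi(1\mid x)-\pi(-1\mid x)\big],$$

where $\pi(\cdot\mid x)$ is its choice at the guess state. Then $J(\pi)\le\operatorname{corr}(\pi)_+$.

For $0\le\ell\le L$, *experiment $\ell$* samples the task and the segments as usual. At each sampled gadget state of level greater than $\ell$, it computes regrets using $z=0$ and a fresh symbol from $\Omega$. All other regrets are the true ones. It generates the labels and runs the learner. It *succeeds* if the dataset is good and $\operatorname{corr}(\hat\pi)\ge\varepsilon$.

On good datasets, experiment $L$ is the real learning problem. It suffices to show that it succeeds with probability $o(1)$.

**Removing one level.** We compare experiments $\ell$ and $\ell-1$. In experiment $\ell$, the level-$\ell$ keys matter only through the symbols $\xi_\ell(x)$. This is because:

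- the transition table, the features and $\mu$ involve no keys;
- by Lemma 4.1, regrets at a level depend only on that level's symbols and gate inputs;
- gate inputs at levels up to $\ell$ do not involve the level-$\ell$ keys;
- regrets at later levels have been replaced.

A polynomial-size circuit can therefore run the whole experiment from the contexts and the outputs of the level-$\ell$ keys, sampling the other keys itself. Apply the assumption once for each of these $\lambda$ keys. Replacing the $\xi_\ell(x)$ by independent symbols changes the success probability negligibly.

Now condition on the contexts, the other keys and the segments of a good dataset. The inputs $z$ at level $\ell$ are fixed, as are all regrets at earlier levels. Each independently sampled gadget state of level at least $\ell$ has its own independent symbol. Labels of different pairs are thus independent.

For each pair, set the level-$\ell$ inputs to 0. In setting (a), Lemma 4.2 shows that this preserves the distribution of the pair's labels, up to negligible rounding error. In setting (b), Lemma 4.3 shows that it preserves the distribution exactly. The result is experiment $\ell-1$.

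**The final experiment.** In experiment 0, the labels and $\operatorname{corr}$ depend on the keys only through the signs $f_{\kappa_0}(x)$. One more use of the assumption replaces these by independent uniform signs.

The labels depend on at most $2N$ of them. Conditional on those signs and on the learner's output, the remaining terms of $\operatorname{corr}(\hat\pi)$ have mean 0 and total variance at most $1/|X|$. Since $2N/|X|\to0$, Chebyshev's inequality shows that experiment 0 succeeds with probability $o(1)$. As $L$ is constant, so does experiment $L$. ∎

The same proof works with $R=P$ and $N\le R^{L-2}$. Then $d,H,C\le\lambda^{2a}$ and $K=\lambda$, while $L$ is arbitrary. So in setting (a) there is an *absolute* constant $c_0>0$ such that $(dHC)^{c_0}$ labels per pair do not permit efficient learning from polynomially many pairs.

### 4.5 The barrier extends to longer segments and to labeled states.

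**Longer segments.** Theorem 3.2 holds for any fixed segment length $n$, with regret summed along each segment. Place a corridor of $n$ forced, zero-reward steps before every two-action state. Give each corridor state the level, context and weight $u$ of the state that it leads to.

A segment now contains at most one decision, and its start state determines which one. The proof is unchanged, except that $|S|$, $H$ and $C$ grow by a constant factor.

**Corollary 4.5 (IRL from labeled states).** *Make the same assumption and use the tasks of setting (b). Suppose an efficient learner receives $N\le|S|^{1/2-\varepsilon}$ independent states from $\mu$, each labeled with an optimal action. Then $\Pr[J(\hat\pi)\ge\varepsilon]\to0$.*

**Proof.** At a gadget state, the optimal action is determined by the sign of $\Delta'$. This sign is a fair coin for every $z$, so the preceding proof applies. ∎

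By contrast, feature matching learns efficiently from a number of *complete* optimal trajectories polynomial in $d$, $H$ and the inverse accuracy (Abbeel & Ng, 2004). A trajectory shows where a run of optimal decisions leads. Isolated decisions can conceal this, which is where the analogy between IRL and regret preferences breaks down.

## 5 An algorithm that learns from repeated labels

Regret is nonlinear in $w$. Its total under a fixed policy, however, is affine in the policy's feature expectations $\psi(\pi)=\sum_{s,a} n_\pi(s,a)\phi(s,a)$. Equation (1) reads

$$\sum_{s,a}n_\pi(s,a)\rho(s,a)=J^*-\langle w,\psi(\pi)\rangle. \tag{5}$$

This is the cancellation behind potential-based shaping (Ng et al., 1999). Marklund & Van Roy (2024) also separate rewards from an annotator's values, by fitting both. Equation (5) lets us avoid fitting values, provided that we can estimate regret with little bias.

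**Theorem 5.1 (Repeated Boltzmann labels suffice).** *Let $\beta=1$, let all regrets be at most a known $B$, and let $\mu$ have coverage coefficient $C$. Fix $\varepsilon,\delta\in(0,1)$. An efficient learner achieves $J^*-J(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$ in each of these cases.*

*(a) Pairs have independent starts, and*
$$K\ge(1+e^B)\log\frac{8(d+1)C}{\varepsilon},\qquad N=O\!\left(\frac{d^2C^4|A|^2(1+\log K)^2}{\varepsilon^2}\log\frac{2d}\delta\right).$$

*(b) Pairs have the same start, $|A|\le2$, and*
$$K\ge\left(\frac{8(d+1)C(1+e^B)}{\varepsilon}\right)^2,\qquad N=O\!\left(\frac{d^2C^2B^2}{\varepsilon^2}\log\frac{2d}\delta\right).$$

*In case (a), the guarantee also holds if annotators replace regret by $V(s)-r(s,a)-V(s')$, or by its expectation over $s'$. Here $V$ is any unknown function with $V(\bot)=0$ for which this score lies in $[-B,B]$. The choice $V=0$ is the partial return model.*

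**The algorithm.**

1. Find deterministic policies $\pi_1,\dots,\pi_k$, with $k\le d+1$, whose vectors $(1,\psi(\pi_i))$ are linearly independent. Require that the vector of every deterministic policy be a linear combination of these, with coefficients in $[-2,2]$.
2. Estimate the left side of (5) for each $\pi_i$, obtaining $\hat L_i$.
3. Solve the linear equations $\hat J-\langle\hat w,\psi(\pi_i)\rangle=\hat L_i$ for $(\hat J,\hat w)$.
4. Return a deterministic policy that is optimal for $\hat w$.

Step 1 asks for a 2-approximate barycentric spanner. For a compact set spanning $\mathbb R^k$, one can be found with $O(k^2\log k)$ linear optimizations (Awerbuch & Kleinberg, 2008). We first find the span by repeatedly optimizing in directions orthogonal to the vectors found so far. Each optimization is a planning problem. Only the planning in step 4 depends on the labels.

**Proof.** Put $\varepsilon'=\varepsilon/(4(d+1))$, and suppose that each $\hat L_i$ has error at most $\varepsilon'$. By step 1, $\hat J-\langle\hat w,\psi(\pi)\rangle$ is within $2(d+1)\varepsilon'$ of $J^*-J(\pi)$ for every deterministic $\pi$. Step 4 then loses at most $\varepsilon$. It remains to implement step 2.

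Let $(s,a)$ be the first segment of a pair, and let $p=P(\sigma_2\succ\sigma_1)$. With $p_0=1/(1+e^B)$, we have $p\in[p_0,1-p_0]$. Define the importance weight

$$\omega_i=n_{\pi_i}(s,a)\,|A(s)|/\mu(s)\le C|A|.$$

*Case (a).* If $\sigma_2$ starts at $\bot$, then

$$\rho(s,a)=\log\frac p{1-p}=\sum_{l\ge1}\frac{p^l-(1-p)^l}{l}.$$

We estimate this series term by term, as in inverse binomial sampling (DeGroot, 1959):

$$\hat\rho=\sum_{l=1}^K\frac{\mathbf 1[\text{first }l\text{ labels all favor }\sigma_2]-\mathbf 1[\text{first }l\text{ labels all favor }\sigma_1]}{l}.$$

Then $|\hat\rho|\le1+\log K$. Since $Kp_0\ge1$, the bias is at most $\sum_{l>K}(1-p_0)^l/l\le e^{-Kp_0}$.

Let $\hat L_i$ be the average over all pairs of $\omega_i\hat\rho\,\mathbf 1[\sigma_2\text{ starts at }\bot]/\mu(\bot)$. Because $\sum_sn_{\pi_i}(s)\le C$, its bias is at most $Ce^{-Kp_0}\le\varepsilon'/2$. Each term is at most $C^2|A|(1+\log K)$ in absolute value. Hoeffding's inequality and a union bound give the claim.

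For a general $V$, the same estimator targets the annotators' score. That score telescopes to $\mathbb EV(s_0)-\langle w,\psi(\pi)\rangle$. So (5) holds with a different constant in place of $J^*$, and the argument is unchanged.

*Case (b).* If the two actions differ, one of them has regret 0, so $\rho(s,a)=(\operatorname{logit}p)_+$. Clip the empirical frequency to $[1/2,1-p_0]$ and let $\hat\rho$ be its logit. This map is $2/p_0$-Lipschitz, so the bias is at most $1/(p_0\sqrt K)$.

Let $\hat L_i$ be the average of $2\omega_i\hat\rho\,\mathbf 1[\text{the actions differ}]$. States with one action have no regret and need no estimate. The total bias is at most $C/(p_0\sqrt K)\le\varepsilon'/2$, and each term is at most $4CB$. Hoeffding's inequality again applies. ∎

**The role of the start state's value.** In a same-start pair, $V^*(s)$ cancels, and the labels measure only a difference of action values. Recovering regret means taking a positive part, which is the nonsmooth operation that Lemma 4.2 exploits. Across start states, the labels measure regret through a smooth function.

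For unit temperature and constant $B$, this distinction has an exponential effect. Logarithmically many labels per pair suffice with independent starts. Under our assumption, an efficient learner using polynomially many same-start pairs needs polynomially many labels per pair.

## 6 Conclusion

Regret preferences can contain enough information to act optimally while keeping it out of reach of every efficient learner. Assuming weak pseudorandom functions in NC¹, this happens in known tabular tasks with linear rewards and full coverage. Faster planning and better approximations of regret therefore cannot give a general guarantee in the settings of Theorem 3.2.

The way preferences are collected can give one. With bounded Boltzmann preferences and coverage, it is enough to compare segments across start states and to repeat each comparison a logarithmic number of times. Noise plays no part in the identifiability of regret preferences, but our efficient learner depends on it.

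## A Limitations

The lower bound is conditional and concerns worst-case tasks. It does not say that natural tasks are hard, and it does not apply to learners that choose their own queries. For noiseless independent-start pairs, it assumes that ties are broken at random rather than reported.

Two questions remain open. The first is whether one label per pair permits efficient learning when starts are independent, $\beta=1$, and regrets are bounded by a constant. The second is whether the exponent $1/2$ in Theorem 3.2 can be raised. Our proof stops there because each context may be sampled only once.

The algorithm requires known dynamics, a known sampling distribution that covers every policy, and independent repeated labels. Its number of labels per pair grows exponentially with the bound on regret.
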